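\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Inverse Inference on Cooperative Control: An Exact Consistency Criterion and Generic Recovery Beyond the Nyquist Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the cooperative control of a continuous-time networked dynamical system (NDS) can be inferred from one uniformly sampled trajectory with Gaussian observation noise.
The bi-level method of Li, He and Dimarogonas is stated to be consistent for every stable NDS, and it requires a sampling period below the Nyquist limit.
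We show that the consistency statement fails, and we strengthen both levels.
At the first level, a convex program estimates the discretized closed-loop matrix, with a finite-sample error bound that needs no stability assumption.
For a non-scalar matrix whose trajectory rises above the noise in every direction, the bound is locally minimax among unstructured matrices, up to a logarithm of the horizon and a system-dependent constant.
At the second level, we prove that the network structure removes aliasing.
Take any controllable agent of order at least two with a cyclic state matrix, and any diagonalizable Laplacian with at least three distinct eigenvalues.
For almost every feedback gain, the discretized matrix determines the continuous-time one at every sampling period outside a discrete set.
A single nonconvex estimator turns this into a finite-sample guarantee when the trajectory spans the state space.
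The same estimator attains a necessary and sufficient condition for consistent inference, which holds for every gain and sampling period.
\end{abstract}

\section{Introduction}

In a networked dynamical system (NDS), identical agents cooperate by feeding back the differences between their states and those of their neighbors.
The closed loop is $\dot x=A_cx$ with $A_c=I_N\otimes A-L\otimes BK$, where $(A,B)$ is the nodal dynamics, $L$ is the Laplacian and $K$ is the gain.
An outside observer often has only noisy samples of one run, taken at a period $\tau$ that it cannot choose.
This paper asks what such an observer can learn, how accurately, and how slow the sampling may be.

\subsection{Motivations}

Li, He and Dimarogonas \cite{source} proposed a bi-level solution.
Their Theorem 1 concerns the discretized matrix $A_d=e^{\tau A_c}$.
It asserts that a bias-compensated estimator converges almost surely when $A_d$ is stable, and that least squares has a bounded error otherwise.
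Their Theorems 2 and 3, building on \cite{ifac}, transfer this guarantee to $A_c$ when $\tau<\ln 2/\|A_c\|$.

Two issues motivate our work.
First, a decaying transient carries only a finite amount of information.
We show that the convergence assertion is false for this reason, and that no other estimator can repair it.
The correct condition for consistency and the attainable error thus remain to be found.
Second, the sampling condition treats $A_c$ as an arbitrary matrix.
Most logarithms of $A_d$ do not describe a network of identical agents, so the structure may single out the true one.

\subsection{Related Works}

Finite-time identification from one trajectory is well understood when inputs or process noise keep exciting the state \cite{simchowitz,sarkar}, also under observation noise \cite{eiv}.
No such excitation is present here.
For autonomous systems, identifiability from exact data is characterized in \cite{stanhope}.
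Wang et al.\ \cite{wang} prove consistency and asymptotic normality for matrices with distinct real eigenvalues, when the samples become dense in a fixed interval.
We keep $\tau$ fixed and allow any spectrum.
That square-summable differences of means prevent consistency is classical \cite{shepp,wu}.
We show that in the present model it is the only obstruction.

The closest statistical work concerns signals that obey an unknown linear recurrence.
Juditsky and Nemirovski \cite{jn} measure residuals by their largest Fourier coefficient, and Ostrovskii \cite{ostrovskii} obtains a tractable near-minimax denoiser, using windows that shrink towards the ends of the record.
We borrow both devices, together with the norm penalty of errors-in-variables regression \cite{brt}.
Regression on a trajectory denoised by \cite{ostrovskii} would give a fixed-horizon bound similar to our Theorem~\ref{th:upper}.
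Our estimator fits the matrix directly, so it accepts structural constraints, and its bound does not deteriorate as uninformative samples accumulate.

For unstructured matrices, the principal logarithm is correct exactly when $\tau|\operatorname{Im}\mu|<\pi$ for all eigenvalues $\mu$ of $A_c$.
This Nyquist limit is due to Yue et al.\ \cite{yue}, who also consider sparsity priors beyond it.
Aliasing can be removed by off-grid samples \cite{ding,petrica}, by known linear restrictions satisfying a rank condition \cite{phillips,blevins}, or by the cross-equation restrictions of certain economic models \cite{hs}.
Here the grid is uniform, no entry of $A_c$ is known, and the graph may be complete.
For networks of higher-order agents, \cite{vanwaarde} identifies the topology when the nodal dynamics are known, and \cite{hayhoe} recovers Laplacian eigenvalues when the coupling matrix is the identity.
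We know of no earlier result in which the Kronecker structure alone resolves aliasing.

\subsection{Contributions}

We keep the model of \cite{source} and replace its Theorems 1--3 as follows.

\begin{itemize}
\item At the first level, we give a convex estimator of $A_d$ that needs no stability test.
For every $A_d$, its error after $T$ steps is of order at most $\min_{t\le T}\sigma\log(2t)/s_t$ with high probability.
Here $\sigma$ is the noise level and $s_t$ is the smallest singular value of the first $t$ states (Theorem~\ref{th:upper}).
If $A_d$ is not scalar and $s_T$ is above the noise level, a local lower bound over unstructured matrices matches this up to the logarithm and a system-dependent constant (Theorem~\ref{th:lower}).

\item At the second level, we remove the upper bound on the sampling period.
For controllable agents of order at least two with cyclic $A$, a diagonalizable $L$ with at least three distinct eigenvalues, and almost every $K$, the matrix $A_d$ has only one logarithm of network form.
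This holds for all $\tau$ outside an explicit discrete set (Theorem~\ref{th:alias}).

\item Our main result, Theorem~\ref{th:main}, combines the levels.
A continuous feature of $A_c$ can be inferred consistently if and only if the excited non-decaying modes determine it, and one estimator achieves this.
Under the conditions of Theorem~\ref{th:alias}, that estimator recovers $A_c$ at the first-level rate.

\item In a network that reaches consensus, the edges cannot be inferred consistently, and the error in $A_c$ has a floor proportional to the noise level (Corollary~\ref{co:floor}, for $\tau$ outside the same discrete set).
\end{itemize}

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} contains the estimators and proofs.
Section~\ref{sec:ex} gives examples that delimit Theorem~\ref{th:alias}, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

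\subsection{Graph Basics and Notations}

A Laplacian on $N$ nodes is a real matrix with zero row sums and nonpositive off-diagonal entries.
The graph may be directed.
As in \cite{source}, the true Laplacian is diagonalizable.
We write $L=\sum_{i=1}^q\lambda_iP_i$, with distinct eigenvalues $\lambda_1=0,\lambda_2,\dots,\lambda_q$ and spectral projectors $P_i$.
By Gershgorin's theorem, $\operatorname{Re}\lambda_j>0$ for $j\ge2$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.
A square matrix is \emph{scalar} if it is a multiple of $I$, and \emph{cyclic} if all its eigenspaces are one-dimensional.
Every matrix that commutes with a cyclic matrix is a polynomial in it.
For $U\in\C^{n\times n}$, let $U^0=U-(\tr U/n)I$.
The symbol $\wedge$ is the exterior product on the vector space $\C^{n\times n}$, so a wedge product vanishes exactly when its factors are linearly dependent.

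\subsection{System Modeling}

Node $i$ follows $\dot x_i=Ax_i+Bu_i$ with $u_i=-K\sum_jL_{ij}x_j$, where $x_i\in\R^n$ and $u_i\in\R^m$.
Put $d=Nn$, $F=BK$, $M_i=A-\lambda_iF$ and $E_i=e^{\tau M_i}$.
Then
\begin{equation}\label{eq:blocks}
A_c=I_N\otimes A-L\otimes F=\sum_{i=1}^qP_i\otimes M_i,\qquad A_d=e^{\tau A_c}=\sum_{i=1}^qP_i\otimes E_i .
\end{equation}
The observer knows $N$, $n$ and $\tau$, and hence that $A_c$ belongs to
\[
\mathcal K=\{I_N\otimes A'-L'\otimes F':\ A',F'\in\R^{n\times n},\ L'\text{ a Laplacian}\}.
\]
Here $F'$ may have any rank, and $L'$ need not be diagonalizable.
The set $\mathcal K$ is closed, because $A'$ is a block row sum and a nonzero $L'$ can be scaled to unit norm.

\begin{definition}
The period $\tau$ is \emph{resonant} if two eigenvalues of $A_c$ differ by a nonzero integer multiple of $\omega=2\pi\mathbf i/\tau$.
\end{definition}

This is the usual notion of pathological sampling.
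The resonant periods form a finite union of arithmetic progressions.
We use two standard facts for a non-resonant $\tau$ \cite{higham}.
First, $\mu\mapsto e^{\tau\mu}$ has a holomorphic inverse near the spectrum, so $A_c=\varphi(A_d)$ and $M_i=\varphi(E_i)$ for some polynomial $\varphi$.
Second, the derivative of $M\mapsto e^{\tau M}$ at $A_c$ is invertible, since its eigenvalues are the divided differences of $e^{\tau\mu}$ on the spectrum.
Hence, for some $c_0>0$,
\begin{equation}\label{eq:local}
\|e^{\tau M}-A_d\|\ge c_0\|M-A_c\|\quad\text{for all $M$ near $A_c$}.
\end{equation}

\subsection{Observation Modeling and Problem of Interest}

The initial state is deterministic and unknown. The data are
\begin{equation}\label{eq:obs}
y(k)=x(k)+\upsilon(k),\qquad x(k)=A_d^kx(0),\qquad k=0,\dots,T.
\end{equation}
The $\upsilon(k)$ are independent $\mathbf N(0,I_N\otimes\Gamma)$ vectors with $\underline\sigma^2I\preceq\Gamma\preceq\sigma^2I$ and $\underline\sigma>0$.
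Our estimators use only $\sigma$.
The goal is to infer $A_d$, then $A_c$, and then $A$, $L$ and $F$.
The last two are defined only up to reciprocal scalar factors.

To measure excitation, let
\[
X_t=[x(0),\dots,x(t-1)],\quad G_t=X_tX_t^\intercal,\quad s_t=\lambda_{\min}(G_t)^{1/2},\quad g_t(v)=\sup\{|w^\intercal v|:\|w^\intercal X_t\|\le1\}.
\]
If $g_t(v)$ is finite, then $\|Hv\|\le\|HX_t\|\,g_t(v)$ for every matrix $H$.
If $s_t>0$, then $g_t(v)^2=v^\intercal G_t^{-1}v$.
A bound with $s_t=0$ in a denominator is read as $+\infty$.

\begin{definition}
Let $\Pi$ be the spectral projector of $A_d$ for its eigenvalues of modulus at least one.
The \emph{persistent subspace} is $\mathcal P=\operatorname{span}\{A_d^k\Pi x(0):k\ge0\}$.
\end{definition}

Our negative results rest on the following known facts.

\begin{lemma}\label{le:shift}
Let two state sequences $x$ and $x'$ be observed in the noise of \eqref{eq:obs}.
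\begin{enumerate}
\item[(a)] (See \cite{shepp}.) If $\sum_{k\ge0}\|x(k)-x'(k)\|^2<\infty$, the two laws of the infinite observation sequence are equivalent, that is, mutually absolutely continuous.
Hence no sequence of estimators converges in probability to different constants under the two laws.
\item[(b)] (Two-point bound, see \cite[Ch.~2]{tsybakov}.) If $\sum_{k\le T}\|x(k)-x'(k)\|^2\le\underline\sigma^2$, the two laws of $y(0),\dots,y(T)$ are within $1/2$ in total variation.
Hence, if a target quantity differs by $2r$ between the two systems, every estimator errs by at least $r$ with probability at least $1/4$ under one of them.
\end{enumerate}
\end{lemma}

\section{Infer the Closed-loop Model and Its Components}\label{sec:main}

We first estimate $A_d$ and examine the optimality of the error.
We then show that $A_d$ determines $A_c$, combine the two levels, and extract the components.

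\subsection{Discretized Closed-loop Matrix Estimation}

A sample covariance accumulates noise over the whole record, even after the signal has died out.
We instead test the one-step residual on every time window and at every frequency.
Fix $\delta\in(0,1)$ and set
\[
\eta_t=\sqrt d+\sqrt{2\ln(4t^4/\delta)},\qquad \varepsilon_t=\sigma\eta_t\sqrt{8d\log_2(2t)} .
\]
Thus $\varepsilon_t=\bm O(\sigma\log t)$ as $t\to\infty$.
For a sequence $z$ in $\R^d$, write $z^+(k)=z(k+1)$ and define the seminorm
\begin{equation}\label{eq:norm}
|z|_T=\max_{0\le a<b\le T}\ \max_{\zeta\in\C:\,\zeta^{b-a}=1}\ \frac{\big\|\sum_{k=a}^{b-1}\zeta^kz(k)\big\|}{\eta_b\sqrt{b-a}} .
\end{equation}
The first-level estimator is
\begin{equation}\label{eq:est1}
\widehat A_d(T)\in\arg\min_{H\in\R^{d\times d}}J_T(H),\qquad J_T(H)=|y^+-Hy|_T+\sigma\|H\| .
\end{equation}
This is a convex program with $\bm O(T^3)$ second-order cone constraints and one spectral norm constraint.
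Minimizers are always chosen measurably.
The next lemma shows that \eqref{eq:norm} is large on trajectories and small on noise.

\begin{lemma}\label{le:norm}
\begin{enumerate}
\item[(a)] For every $H\in\R^{d\times d}$ and $1\le t\le T$, we have $\sigma\|HX_t\|_F\le\varepsilon_t|Hx|_T$.
\item[(b)] Let $\kappa=\max\{1,\ \sup_T|\upsilon|_T/\sigma,\ \sup_T|\upsilon^+|_T/\sigma\}$.
Then $\kappa<\infty$ almost surely, and $\Pr\{\kappa=1\}\ge1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $z=Hx$ and take a window $\{a,\dots,a+2\ell-2\}\subseteq\{0,\dots,t-1\}$.
The block Hankel matrix $\mathcal H=[z(a+i+j)]_{0\le i,j<\ell}$ has blocks $HA_d^i\,x(a+j)$, so its rank is at most $d$.
It is a submatrix of the matrix obtained by letting $0\le i,j<2\ell-1$ and reducing $i+j$ modulo $2\ell-1$.
By Parseval's identity, the spectral norm of the larger matrix is the largest norm of a discrete Fourier coefficient $\sum_k\zeta^kz(k)$ of the window.
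Therefore
\[
\|\mathcal H\|_F^2\le d\|\mathcal H\|^2\le2d\ell\,\eta_t^2|z|_T^2 .
\]
For $p\le\ell$, the $p$-th term from either end of the window occurs $p$ times in $\mathcal H$.
So the terms with $\ell/2<p\le\ell$ have total squared norm at most $4d\eta_t^2|z|_T^2$.

Let $\ell$ run through $\lceil t/2\rceil$ and the powers $1,2,4,\dots$ below it.
These are at most $\log_2(2t)$ values.
For each, use the window starting at $0$ and the window ending at $t-1$.
The selected terms cover $\{0,\dots,t-1\}$, and summing gives $\|HX_t\|_F^2\le8d\log_2(2t)\,\eta_t^2|z|_T^2$.

(b) Let $\xi=(b-a)^{-1/2}\sum_{k=a}^{b-1}\zeta^k\upsilon(k)$.
Then $\mathbb E\|\xi\|\le\sigma\sqrt d$, and $\|\xi\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector.
Gaussian concentration gives $\Pr\{\|\xi\|>r\sigma\eta_b\}\le(\delta/(4b^4))^{r^2}$ for $r\ge1$, and the same holds for $\upsilon^+$.
There are at most $b^2$ pairs $(a,\zeta)$ for each $b$.
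Hence $\Pr\{\kappa>r\}\le\delta^{r^2}\sum_{b\ge1}1/(2b^2)\le\delta^{r^2}$.
Take $r=1$ and $r\to\infty$.
\end{proof}

\begin{theorem}\label{th:upper}
For every real matrix $A_d$, every $x(0)$ and all $1\le t\le T$, the estimator \eqref{eq:est1} satisfies $\|\widehat A_d(T)\|\le\kappa(1+2\|A_d\|)$ and
\begin{equation}\label{eq:upper}
\|(\widehat A_d(T)-A_d)X_t\|_F\le2\kappa^2(1+\|A_d\|)\,\varepsilon_t .
\end{equation}
In particular, with probability at least $1-\delta$, simultaneously for all $T$,
\begin{equation}\label{eq:upper2}
\|\widehat A_d(T)-A_d\|_F\le2(1+\|A_d\|)\min_{t\le T}\frac{\varepsilon_t}{s_t}.
\end{equation}
Moreover, every $v\in\mathcal P$ has $g_T(v)=\bm O(T^{-1/2})$, so that $\|(\widehat A_d(T)-A_d)v\|=\bm O(\log T/\sqrt T)$ almost surely.
\end{theorem}

\begin{proof}
For every $H$ we have $y^+-Hy=(A_d-H)x+\upsilon^+-H\upsilon$.
It follows that
\begin{equation}\label{eq:basic}
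J_T(A_d)\le\kappa\sigma(1+2\|A_d\|),\qquad |(H-A_d)x|_T\le\kappa\,(J_T(H)+\sigma).
\end{equation}
Since $J_T(\widehat A_d(T))\le J_T(A_d)$, the norm bound follows, and Lemma~\ref{le:norm} gives \eqref{eq:upper} and \eqref{eq:upper2}.

It remains to bound $g_T$ on $\mathcal P$.
Over $\C$, this subspace is spanned by the vectors $v=(A_d-zI)^i\Pi_zx(0)$, where $\Pi_z$ is the spectral projector of an eigenvalue $z$ with $|z|\ge1$.
It suffices to treat one such $v$.
It is a linear combination of $x(0),\dots,x(d-1)$.
If $\|w^\intercal X_T\|\le1$, we thus have $\sum_{k\le T-d}|w^\intercal A_d^kv|^2\le C$, with $C$ independent of $w$ and $T$.
Also $w^\intercal A_d^kv=z^kp(k)$ for a polynomial $p$ of degree less than $d$, so $\sum_{k\le T-d}|p(k)|^2\le C$.

The $d$-th finite difference of $p$ with any step $h$ is zero.
By the Cauchy--Schwarz inequality, $|p(0)|^2\le4^d\sum_{j=1}^d|p(jh)|^2$.
Summing over the integers $1\le h\le T/d-1$ gives $\lfloor T/d-1\rfloor\,|p(0)|^2\le d\,4^dC$.
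Since $p(0)=w^\intercal v$, the claim follows.
\end{proof}

Theorem~\ref{th:upper} keeps the bounded error that \cite{source} gives for unstable systems, and adds convergence on all of $\mathcal P$.
The minimum over $t$ ensures that the uninformative tail of a stable trajectory does no harm.
We next show that $g_T(v)$ is the right measure of difficulty in each direction.

\begin{theorem}\label{th:lower}
Let $s_{T+1}>0$, $v\in\R^d\setminus\{0\}$ and $\gamma=\min_{c\in\R}\|A_d-cI\|$.
There is a matrix $S$ with $\|S-I\|\le1/5$ and the following property.
Under one of the systems $(A_d,x(0))$ and $(SA_dS^{-1},Sx(0))$, any given estimator of the image of $v$ errs by at least
\[
\frac\gamma4\,\min\{\underline\sigma,\ s_{T+1}/5\}\ g_{T+1}(v)
\]
with probability at least $1/4$.
\end{theorem}

\begin{proof}
Put $g=g_{T+1}(v)$, $w=G_{T+1}^{-1}v/g$ and $\epsilon=\min\{\underline\sigma,s_{T+1}/5\}$.
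Then $\|w^\intercal X_{T+1}\|=1$, $w^\intercal v=g$ and $\epsilon\|w\|\le1/5$.
Let $c=w^\intercal A_dv/g$, choose a unit vector $u$ with $\|(A_d-cI)u\|\ge\gamma$, and set $S=I+\epsilon uw^\intercal$.
The second system has states $Sx(k)$, and $\sum_{k\le T}\|Sx(k)-x(k)\|^2=\epsilon^2\le\underline\sigma^2$.

We have $SA_dS^{-1}-A_d=\epsilon RS^{-1}$ with $R=uw^\intercal A_d-A_duw^\intercal$.
Here $Rv=-g(A_d-cI)u$.
Also $\|R\|\le2\gamma\|w\|$, because $R$ is unchanged when a scalar matrix is subtracted from $A_d$.
Since $S^{-1}v=v-\epsilon gu/(1+\epsilon w^\intercal u)$, we get
\[
\|(SA_dS^{-1}-A_d)v\|\ge\epsilon g\gamma\Big(1-\frac{2\epsilon\|w\|}{1-\epsilon\|w\|}\Big)\ge\frac{\epsilon g\gamma}2 .
\]
Lemma~\ref{le:shift}(b) completes the proof.
\end{proof}

For $T\ge d$, the Cayley--Hamilton theorem gives $G_T\preceq G_{T+1}\preceq CG_T$, with $C$ depending only on $A_d$.
Suppose that $A_d$ is not scalar and $s_T\ge5\underline\sigma$.
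The least excited direction then gives a lower bound of order $\underline\sigma/s_T$, so \eqref{eq:upper2} loses only a factor $\log T$ and a constant.
The second system need not have network form.
Theorem~\ref{th:lower} therefore concerns the first-level problem as posed in \cite{source}, where $A_d$ is unstructured.

When $\mathcal P=\R^d$, the logarithm can be avoided by the bias-compensated formula of \cite{source}, although that paper reserves it for stable systems.
Let $Y=[y(0),\dots,y(T-1)]$ and $Y_+=[y(1),\dots,y(T)]$.
The formula, which needs $\Gamma$, is
\begin{equation}\label{eq:bc}
\widetilde A_d(T)=Y_+Y^\intercal\big(YY^\intercal-T\,I_N\otimes\Gamma\big)^{-1}.
\end{equation}

\begin{corollary}
If $\mathcal P=\R^d$, then $s_T\|\widetilde A_d(T)-A_d\|$ is bounded in probability as $T\to\infty$.
\end{corollary}

\begin{proof}
Write $X=X_T$, $G=G_T$, $V=Y-X$, $V_+=Y_+-A_dX$ and $R=VV^\intercal-T\,I_N\otimes\Gamma$.
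The matrix inverted in \eqref{eq:bc} is $D=G+XV^\intercal+VX^\intercal+R$, and
\[
\widetilde A_d-A_d=\big[(V_+-A_dV)X^\intercal+V_+V^\intercal-A_dR\big]G^{-1/2}\cdot\big(G^{-1/2}DG^{-1/2}\big)^{-1}\cdot G^{-1/2}.
\]
The columns of $X^\intercal G^{-1/2}$ are orthonormal, so $VX^\intercal G^{-1/2}$ and $V_+X^\intercal G^{-1/2}$ have bounded second moments.
The entries of $R$ and $V_+V^\intercal$ have second moments $\bm O(T)$, and $1/s_T=\bm O(T^{-1/2})$ by Theorem~\ref{th:upper}.
Hence the first factor is bounded in probability and the second tends to $I$ in probability.
The third has norm $1/s_T$.
\end{proof}

\subsection{Reconstruct the Continuous-time Matrix Beyond the Nyquist Limit}

We now ask whether $A_d$ determines $A_c$ within $\mathcal K$.

\begin{assumption}\label{as}
The agent order is $n\ge2$, the pair $(A,B)$ is controllable, $A$ is cyclic, and $L$ has $q\ge3$ distinct eigenvalues.
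\end{assumption}

For single-input agents, controllability already makes $A$ cyclic.
The matrices $A$, $B$ and $L$ are fixed and need not be generic.
Integrator chains and harmonic oscillators on unweighted paths are included, for example.

The idea is as follows.
The blocks $M_i$ in \eqref{eq:blocks} lie on a line in $\C^{n\times n}$, and so must the blocks of any competing network.
An alias shifts the eigenvalues of each block by integer multiples of $\omega$.
We show that if such shifts preserve collinearity for a set of gains of positive measure, then a resulting identity survives every relabeling of the eigenvalues within a block.
This rules out all nonzero shifts.

Let $\mathcal U$ be the set of complex gains $K\in\C^{m\times n}$ for which each $M_j$, $j\ge2$, has $n$ distinct eigenvalues.
Let $\widetilde{\mathcal U}$ consist of a gain in $\mathcal U$ together with an ordering $\mu_{j1},\dots,\mu_{jn}$ of the eigenvalues of each $M_j$, $j\ge2$.
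It is a finite covering of $\mathcal U$, and the eigenprojectors $Q_{ja}$ of the eigenvalues $\mu_{ja}$ are holomorphic on it.

\begin{lemma}\label{le:conn}
Under Assumption~\ref{as}, the manifold $\widetilde{\mathcal U}$ is nonempty and connected.
If a holomorphic vector-valued map on $\widetilde{\mathcal U}$ is not identically zero, then the real gains over which it has a zero form a Lebesgue null set.
\end{lemma}

\begin{proof}
As $A$ is cyclic, it has finitely many left eigenvectors up to scale, and none annihilates $B$.
By the Hautus test, there is $u\in\R^m$ such that $(A,b)$ is controllable for $b=Bu$.
Let $p$ be the characteristic polynomial of $A$.
For $K=uh^\intercal$, the characteristic polynomial of $M_i$ is
\begin{equation}\label{eq:char}
\chi_i=p+\lambda_ir_h,\qquad r_h(\mu)=h^\intercal\operatorname{adj}(\mu I-A)\,b .
\end{equation}
By controllability, $h\mapsto r_h$ is a linear bijection from $\C^n$ onto the polynomials of degree less than $n$.

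Fix $j\ge2$ and choose $h^*$ so that $\chi_j=(\mu-\theta)^n$, where $\theta>0$ is large.
For $l\notin\{1,j\}$, put $\alpha=\lambda_l/\lambda_j\notin\{0,1\}$.
Then $\chi_l=\alpha(\mu-\theta)^n+(1-\alpha)p$, and
\[
\theta^{-n}\chi_l(\theta z)\longrightarrow\alpha(z-1)^n+(1-\alpha)z^n\qquad(\theta\to\infty).
\]
The limit has $n$ distinct roots, namely the solutions of $(1-1/z)^n=1-1/\alpha$.
Fix $\theta$ so large that all these $\chi_l$ have distinct roots.
Their roots are then distinct single-valued holomorphic functions of $h$ on a small ball around $h^*$.

This ball contains every $h$ for which all roots of $\chi_j$ lie in a sufficiently small disc around $\theta$.
In particular, $\mathcal U$ is nonempty.
The ordered $n$-tuples of distinct points of a disc form a path-connected set.
So, over a gain given by such a tuple, any two orderings that differ only in block $j$ are joined by a path in $\widetilde{\mathcal U}$.

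The set $\mathcal U$ is the complement of the zero set of a nonzero complex polynomial, hence connected.
Every component of $\widetilde{\mathcal U}$ therefore covers all of $\mathcal U$.
By the preceding paragraph, relabeling block $j$ maps each component to itself.
This holds for every $j\ge2$, and the relabelings together act transitively on each fiber.
Thus there is only one component.

For the last claim, take a coordinate of the map that is not identically zero, and multiply its values over all orderings.
The product is holomorphic on $\mathcal U$, and it is not identically zero because $\widetilde{\mathcal U}$ is connected.
It cannot vanish on a nonempty open set of real gains, so its real zeros form a null set.
\end{proof}

\begin{theorem}\label{th:alias}
Under Assumption~\ref{as}, there is a Lebesgue null set $\mathcal Z\subset\R^{m\times n}$, depending only on $(A,B,L)$, such that for every $K\notin\mathcal Z$ and every non-resonant $\tau>0$,
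\[
M\in\mathcal K\ \text{ and }\ e^{\tau M}=A_d\quad\Longrightarrow\quad M=A_c .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the exceptional set.}
Let $Q_{1a}$ be the projectors onto the generalized eigenspaces of $A$. They do not depend on $K$.
For integer vectors $\nu_i=(\nu_{ia})_a$, put $D_i=\sum_a\nu_{ia}Q_{ia}$.
For distinct $j,l\ge2$ and any $\nu_1,\nu_j,\nu_l$, consider the holomorphic map
\begin{equation}\label{eq:W}
W=F\wedge(D_j-D_1)\wedge(D_l-D_1)\quad\text{on }\widetilde{\mathcal U}.
\end{equation}
There are countably many such maps, and none involves $\tau$.
Let $\mathcal Z$ contain the real gains over which one of them vanishes without being identically zero.
Add the gains outside $\mathcal U$, those with $\tr F=0$, and those with $AF=FA$.
The last two conditions are nontrivial linear conditions on $K$.
Indeed, with $b$ as in Lemma~\ref{le:conn}, the matrix $F=bb^\intercal$ has nonzero trace, and it does not commute with $A$ because $b$ and $Ab$ are independent.
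So $\mathcal Z$ is null by Lemma~\ref{le:conn}.

Fix $K\notin\mathcal Z$ and put $f=\tr F/n\ne0$.
Since $AF\ne FA$, the matrices $I,A,F$ are linearly independent, $F$ commutes with no $M_i$, and no two different blocks $M_i$ commute.

\emph{Step 2: reduction to three blocks.}
Let $M=I_N\otimes A'-L'\otimes F'$ satisfy $e^{\tau M}=A_d$.
The $E_i$ are pairwise distinct, because $M_i=\varphi(E_i)$.
The matrix $L'\otimes I$ commutes with $M$, hence with $A_d$.
Multiplying this relation by $P_i\otimes I$ on the left and $P_j\otimes I$ on the right gives $P_iL'P_j\otimes(E_j-E_i)=0$.
Thus $L'$ preserves the range of each $P_i$.

For each $i$, choose any eigenvector $v_i$ of $L'$ in the range of $P_i$, with eigenvalue $\lambda_i'$, and put $M_i'=A'-\lambda_i'F'$.
Restricting to $v_i\otimes\C^n$ gives $e^{\tau M_i'}=E_i$.
So $M_i'$ commutes with $\varphi(E_i)=M_i$, and it is a polynomial in the cyclic matrix $M_i$.
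Since $e^{\tau(M_i'-M_i)}=I$, the difference is diagonalizable with eigenvalues in $\omega\mathbb Z$.
Therefore
\[
M_i'=M_i+\omega D_i\quad\text{for some integer vectors }\nu_i .
\]
Fix distinct $j,l\ge2$.
The matrices $M_1',M_j',M_l'$ are distinct and collinear, so $(M_j'-M_1')\wedge(M_l'-M_1')=0$.
Taking the wedge product with $F$ gives $\omega^2W=0$ at our gain.
Since $K\notin\mathcal Z$, the map $W$ vanishes on all of $\widetilde{\mathcal U}$.
By relabeling, it still does so after any permutation of the entries of $\nu_j$ and any permutation of the entries of $\nu_l$.

\emph{Step 3: $D_j$ and $D_l$ are scalar.}
Suppose that $\nu_j$ is not constant.
Given $a\ne a'$, permute $\nu_j$ so that its entries at $a$ and $a'$ differ.
Exchanging these two entries and subtracting gives $F\wedge(Q_{ja}-Q_{ja'})\wedge(D_l-D_1)=0$.
The traceless matrix $M_j^0$ is a linear combination of the differences $Q_{ja}-Q_{ja'}$.
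Hence, for every permutation of $\nu_l$,
\begin{equation}\label{eq:W1}
F\wedge M_j^0\wedge(D_l-D_1)=0\quad\text{on }\widetilde{\mathcal U}.
\end{equation}
If $\nu_l$ were not constant, the same operation on block $l$ would give $F\wedge M_j^0\wedge M_l^0=0$.
But at our gain
\[
F\wedge M_j^0\wedge M_l^0=(\lambda_j-\lambda_l)\,F\wedge A^0\wedge F^0=(\lambda_j-\lambda_l)f\;I\wedge A\wedge F\ne0 .
\]
So $D_l$ is scalar, and $D=D_l-D_1$ is a matrix independent of $K$ that commutes with $A$.

Now \eqref{eq:W1} reads $F\wedge(A^0+\lambda_jfI)\wedge D=0$.
This is a polynomial identity in $K$, so its parts of degree one and two vanish separately.
At our gain, this means $F\wedge A^0\wedge D=F\wedge I\wedge D=0$.
The matrices $I,A^0,D$ commute with $A$ while $F$ does not, so $A^0\wedge D=I\wedge D=0$.
Thus $D=0$, that is, $D_1=D_l$ is scalar.
Then $M_l'-M_1'=-\lambda_lF$, and collinearity makes $D_j-D_1$ a multiple of $F$.
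As $D_j-D_1$ commutes with $M_j$, it is zero.
This contradicts the assumption on $\nu_j$.
Hence $D_j$ is scalar, and by symmetry so is $D_l$.

\emph{Step 4: the shifts vanish.}
By collinearity, $M_1'-M_j'$ is a multiple of $M_j'-M_l'\in\operatorname{span}\{I,F\}$.
So $D_1\in\operatorname{span}\{I,F\}$, and since it commutes with $A$, it is scalar too.
Write $D_i=n_iI$ with $n_i\in\mathbb Z$ for $i\in\{1,j,l\}$.
As $M_j'-M_1'$ is a multiple of $F'$, we have
\[
F-\omega(n_j-n_1)\lambda_j^{-1}I=cF'\quad\text{for some }c\in\C .
\]
The matrices $F$ and $F'$ are real and $F^0\ne0$.
Comparing traceless parts shows that $c$ is real and nonzero, so $\omega(n_j-n_1)$ is a real multiple of $\lambda_j$.
Since $\omega$ is imaginary and $\operatorname{Re}\lambda_j>0$, we get $n_j=n_1$ and $F=cF'$.
The imaginary part of $A+\omega n_1I=A'-\lambda_1'F'$ now shows that $n_1I$ is a multiple of $F$.
Thus $n_1=n_j=0$.

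The index $j$ and the eigenvectors $v_i$ were arbitrary.
So $A'-\lambda'F'=M_i$ for every $i$ and every eigenvalue $\lambda'$ of $L'$ on the range of $P_i$.
Triangularizing $L'$ on each of these ranges shows that $M-A_c$ is nilpotent.
But $M$ commutes with $\varphi(A_d)=A_c$, so $e^{\tau(M-A_c)}=I$ and $M-A_c$ is diagonalizable.
Hence $M=A_c$.
\end{proof}

Theorem~\ref{th:alias} goes beyond both the condition $\tau<\ln2/\|A_c\|$ of \cite{source} and the Nyquist condition of \cite{yue}.
One null set serves all sampling periods, and the competitor may have any nodal dynamics, graph and coupling, with no bound on its frequencies.
The result applies in particular to almost every gain that achieves consensus.

\subsection{Inference Performance for the Continuous-time Matrix}

Let $\mathcal M\subseteq\mathcal K$ be a closed set containing $A_c$.
It represents the observer's prior knowledge, and $\mathcal M=\mathcal K$ is allowed.
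We fit the first-level criterion over this class:
\begin{equation}\label{eq:est2}
\widehat A_c(T)\in\arg\min_{M\in\mathcal M}\ J_T(e^{\tau M})+\sigma\tau\|M\| .
\end{equation}
The objective is continuous and coercive, so a minimizer exists, but the problem is not convex.
The models that agree with the truth on the persistent subspace form the set
\[
\mathcal E=\{M\in\mathcal M:\ e^{\tau M}v=A_dv\ \text{ for all }v\in\mathcal P\}.
\]

\begin{theorem}[Main result]\label{th:main}
Let $\tau>0$ and $x(0)$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $\psi$ be a continuous vector-valued function on $\mathcal M$.
If $\psi$ is constant on $\mathcal E$, then $\psi(\widehat A_c(T))\to\psi(A_c)$ almost surely.
Otherwise, some $M\in\mathcal M$ with $\psi(M)\ne\psi(A_c)$ has an initial state whose observation law is equivalent to the true one, and no estimator of $\psi$ is consistent for both systems.
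\item[(ii)] Suppose that Assumption~\ref{as} holds, $K\notin\mathcal Z$, and $\tau$ is non-resonant.
There is a constant $C$, depending only on $A_c$ and $\tau$, such that with probability at least $1-\delta$, simultaneously for all $T$,
\begin{equation}\label{eq:main}
\|\widehat A_c(T)-A_c\|\le C\min_{t\le T}\frac{\varepsilon_t}{s_t}.
\end{equation}
The same bound holds almost surely with a finite random constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=1+2\|A_d\|+\tau\|A_c\|$.
By \eqref{eq:basic}, the objective in \eqref{eq:est2} is at most $\kappa\sigma\beta$ at $M=A_c$, hence also at the minimizer.
Using \eqref{eq:basic} again with Lemma~\ref{le:norm}(a), we obtain for $t\le T$
\begin{equation}\label{eq:two}
\tau\|\widehat A_c(T)\|\le\kappa\beta,\qquad \|(e^{\tau\widehat A_c(T)}-A_d)X_t\|_F\le\kappa^2(1+\beta)\,\varepsilon_t .
\end{equation}

(i) Almost surely $\kappa$ is finite, so the sequence $\widehat A_c(T)$ is bounded.
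For $v\in\mathcal P$, Theorem~\ref{th:upper} gives $\varepsilon_Tg_T(v)\to0$.
By \eqref{eq:two}, every limit point lies in $\mathcal E$, which proves the first claim.

Conversely, take $M\in\mathcal E$ with $\psi(M)\ne\psi(A_c)$, and start it at $\Pi x(0)$.
Since $\mathcal P$ is invariant under $A_d$, its states are $A_d^k\Pi x(0)$.
They differ from $x(k)$ by $A_d^k(I-\Pi)x(0)$, which decays geometrically.
Lemma~\ref{le:shift}(a) applies.

(ii) Fix $r\ge1$ and consider the ratio $\|M-A_c\|/\|e^{\tau M}-A_d\|$ over all $M\in\mathcal K\setminus\{A_c\}$ with $\tau\|M\|\le r\beta$.
It is bounded near $A_c$ by \eqref{eq:local}.
It is bounded elsewhere by compactness, because Theorem~\ref{th:alias} keeps the denominator positive.
Combine this bound for $r=\kappa$ with \eqref{eq:two}, and use Lemma~\ref{le:norm}(b).
\end{proof}

Theorem~\ref{th:main}(i) is the exact consistency criterion, and it needs no genericity.
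Under the conditions of (ii), the whole matrix $A_c$ is learned at a rate no worse than $\log T/\sqrt T$ when $\mathcal P=\R^d$, however large $\tau$ is.
With decaying modes, \eqref{eq:main} still gives an error of order $\sigma$ for all $T\ge d$, provided that $s_d>0$.

\begin{remark}
The bound \eqref{eq:main} is informative only when $s_d>0$.
This makes $A_d$ cyclic, and so it forces $A$ to be cyclic, $q=N$, and $\tau$ to be non-resonant.
Conversely, let Assumption~\ref{as} hold with $q=N$.
Taking $r_h$ coprime to $p$ in \eqref{eq:char} shows that the blocks have disjoint spectra for almost every $K$.
Then $A_d$ is cyclic for every non-resonant $\tau$, and $s_d>0$ for almost every $x(0)$.
\end{remark}

\begin{remark}
The proof of (ii) uses Theorem~\ref{th:alias} only to exclude other logarithms in the class.
If the observer knows that $\tau\|A_c\|\le\ln2$, as in \cite{source}, this constraint can be included in $\mathcal M$.
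By uniqueness of the principal logarithm, \eqref{eq:main} then holds for every gain and without Assumption~\ref{as}.
\end{remark}

We now turn to networks that reach consensus. Here the lower bounds stay within the network class.

\begin{corollary}\label{co:floor}
Suppose that $N\ge2$, $F\ne0$, zero is a simple eigenvalue of $L$, the blocks $M_2,\dots,M_q$ are Hurwitz, and $\tau$ is non-resonant.
\begin{enumerate}
\item[(a)] For every Laplacian $L'$, the network $I_N\otimes A-L'\otimes F$ has an initial state whose observation law is equivalent to the true one.
Thus the edge set cannot be inferred consistently.
\item[(b)] For all small $\epsilon>0$, the network with Laplacian $(1+\epsilon)L$ and the same initial state also reaches consensus, and no estimator of $A_d$ is consistent for both networks.
\item[(c)] There is $c>0$, independent of $T$ and $\Gamma$, such that for a suitable $\epsilon$ in (b), every estimator of $A_d$ or $A_c$ errs by at least $c\min\{\underline\sigma,1\}$ with probability at least $1/4$ under one of the two networks.
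\end{enumerate}
\end{corollary}

\begin{proof}
We have $\mathcal P\subseteq\bm1\otimes\R^n$, and every coupling $L'\otimes F$ vanishes on this subspace.
So all matrices in (a) lie in $\mathcal E$ for $\mathcal M=\mathcal K$, and the converse argument for Theorem~\ref{th:main}(i) proves (a).

Scaling $L$ keeps the projectors $P_i$ and the block $M_1$.
The two trajectories in (b) therefore differ by
\[
\sum_{j\ge2}\Big(P_j\otimes\big(e^{k\tau(M_j-\epsilon\lambda_jF)}-e^{k\tau M_j}\big)\Big)x(0).
\]
For $\epsilon$ below a small $\epsilon_0$, these blocks are uniformly exponentially stable.
By Duhamel's formula, the difference has norm at most $C_1\epsilon\rho^k$ with $\rho<1$, and so its $\ell^2$ norm is at most $C_2\epsilon$ for some $C_2>0$.
The continuous-time matrices differ by $\epsilon L\otimes F\ne0$.
By \eqref{eq:local}, the discretized matrices also differ by at least a constant times $\epsilon$.
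Lemma~\ref{le:shift}(a) gives (b), and Lemma~\ref{le:shift}(b) with $\epsilon=\min\{\epsilon_0,\underline\sigma/C_2\}$ gives (c).
\end{proof}

When Theorem~\ref{th:main}(ii) also applies and $s_d>0$, the two results agree.
For small noise with $\sigma/\underline\sigma$ bounded, the best error is of order $\sigma$, uniformly in $T\ge d$.
Accuracy in a consensus network thus comes from the signal-to-noise ratio of the transient, and a longer record improves only the constant.

\begin{remark}
Corollary~\ref{co:floor}(b) disproves the first assertion of \cite[Theorem 1]{source}.
Take $A$ Hurwitz, or take $n=1$, $A=0$ and $F=1$.
Both networks are then stable in the sense of that paper, which would make \eqref{eq:bc} consistent for both.
The proof there inverts the limit of $YY^\intercal/T-I_N\otimes\Gamma$.
That limit is $x(\infty)x(\infty)^\intercal$, which has rank at most one.
\end{remark}

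\subsection{Infer the Topology and the Coupling Matrix}

The components are extracted essentially as in \cite{source}.
Suppose that $L\otimes F\ne0$, and normalize $\tr L=N$.
Then $A$ is a block row sum of $A_c$.
The matrix $F$ is the average diagonal block of $I_N\otimes A-A_c$, and $L_{ij}$ is the Frobenius inner product of its $(i,j)$ block with $F/\|F\|_F^2$.
These maps are smooth near $A_c$, so \eqref{eq:main} carries over to $A$, $L$ and $F$ once its right-hand side is small.

If $L$ has real eigenvalues, as for every undirected graph, the topology also has a closed form that avoids \eqref{eq:est2}.
For $H\in\R^{d\times d}$, let $H^{ab}\in\R^{N\times N}$ collect the $(a,b)$ entries of its $n\times n$ blocks.
Define
\[
\operatorname{Det}(H)=\sum_{\pi}\operatorname{sgn}(\pi)\,H^{1\pi(1)}H^{2\pi(2)}\cdots H^{n\pi(n)},
\]
where $\pi$ runs over the permutations of $\{1,\dots,n\}$.

\begin{proposition}\label{pr:det}
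If $L$ has real eigenvalues, then for every gain and every $\tau>0$,
\[
(\tr F)\,L=\operatorname{diag}(Z\bm1)-Z,\qquad Z=\tau^{-1}\operatorname{Log}\operatorname{Det}(A_d),
\]
where $\operatorname{Log}$ is the principal logarithm.
\end{proposition}

\begin{proof}
By \eqref{eq:blocks}, $A_d^{ab}=\sum_i(E_i)_{ab}P_i$.
Liouville's formula gives $\operatorname{Det}(A_d)=\sum_i(\det E_i)P_i=\sum_ie^{\tau(\tr A-\lambda_i\tr F)}P_i$.
The exponents are real, so $Z=(\tr A)I-(\tr F)L$.
Finally, $Z\bm1=(\tr A)\bm1$.
\end{proof}

The formula is smooth near $A_d$.
When $\tr F\ne0$, applying it to the convex estimate \eqref{eq:est1} recovers $L$ up to scale, with an error of the order \eqref{eq:upper2} once that bound is small.

\section{Examples}\label{sec:ex}

Three examples show why Theorem~\ref{th:alias} restricts $n$, $q$ and $K$.

\textit{First-order agents.}
Let $n=1$, $N=3$ and $F\ne0$.
Take $L=(a+b)I-aS-bS^2$, where $S$ is the cyclic shift and $a\ne b$ are positive, so that $q=3$.
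Replacing $(a,b)$ by $(a+h,b-h)$ adds to $L$ a commuting normal matrix with eigenvalues $0$ and $\pm\mathbf i\sqrt3h$.
For $h=2\pi/(\sqrt3\,\tau F)$, the matrix $A_d$ is unchanged.
The new weights are positive for all large $\tau$.
Higher-order agents are thus more resistant to aliasing than first-order ones.

\textit{Two Laplacian eigenvalues.}
Let $q=2$, as for an unweighted complete graph.
Suppose that $M_2$ has a simple non-real eigenvalue with projector $Q$.
For a controllable agent with $n\ge2$, this holds on a nonempty open set of gains.
The real matrix $F'=F-\omega(Q-\overline Q)/\lambda_2$ gives the same $A_d$, for every $\tau$.
So $q\ge3$ is needed for uniqueness in $\mathcal K$.

\textit{Exceptional gains.}
Let $B=K=I$, and let $A$ have a simple non-real eigenvalue with projector $Q$.
Then $A_d=e^{-\tau L}\otimes e^{\tau A}$, and $A'=A+\omega(Q-\overline Q)$ is an alias on every graph.
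So the set $\mathcal Z$ cannot be omitted.

\section{Conclusion}\label{sec:con}

We gave an exact condition for inferring features of a cooperative NDS consistently from one noisy trajectory, and an estimator that attains it.
Stability does not suffice, since only the excited non-decaying modes supply unlimited information.
The first-level error is governed by the Gram matrix of the trajectory.
Under Assumption~\ref{as} and for almost every gain, the same rate transfers to the continuous-time model at every non-resonant sampling period.

Three questions remain open: i) solving \eqref{eq:est2} efficiently, ii) making the constant in \eqref{eq:main} explicit, since ours comes from compactness, and iii) finding the optimal rate within $\mathcal K$ for networks that do not reach consensus.

\end{document}
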